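# SUMMABLE PRICES AND STRONG DUALITY IN COUNTABLY INFINITE MONOTROPIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A countably infinite monotropic program minimizes a separable convex series over the intersection of a subspace of sequences with a product of compact intervals. Ghate's strong duality theorem assumes that the optimal prices of the finite-dimensional projections are dominated by one admissible sequence. This paper determines when that assumption can be discarded, for feasible programs with a closed subspace and summable costs. The dual is enlarged: prices are summable against a scale that bounds the interval lengths, and need only be orthogonal to vectors that are bounded on this scale. A subspace is called steerable if each of its bounded vectors is a bounded pointwise limit of its vectors that vanish at infinity. Steerability is shown to be necessary and sufficient for every program with a uniformly interior feasible point to have an optimal price. It is also necessary and sufficient for dual attainment to be equivalent, in every program, to the finiteness of a single slope. On an arbitrary closed subspace, a generic small perturbation of a program with a uniformly interior feasible point has an optimal price, although attainment admits no Borel criterion in general. On the unit scale, steerability is decided explicitly for connected locally finite networks and for time-invariant linear constraints.

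**Key words.** convex optimization, infinite dimensional optimization, duality, Slater conundrum

**AMS subject classifications.** 90C25, 90C46, 90C48, 90C35

## 1. Introduction

A finite-dimensional monotropic program has the form

$$\min\sum_{j=1}^n c_j(x_j),\qquad x\in S,\qquad x_j\in X_j,$$

where $S$ is a subspace, the $X_j$ are intervals, and the $c_j$ are convex. The class contains linear programs and convex network flow problems. Rockafellar [20] showed that its duality theory needs essentially no constraint qualification.

Countably infinite versions arise in infinite-horizon planning. Romeijn and Smith [21] and Ghate [7] studied duality for countably infinite linear programs (CILPs), and Nourollahi and Ghate [17] studied infinite networks. Ghate [8] unified these cases. His strong duality theorem [8, Theorem 22] assumes a closed subspace, a regular feasible solution, a closed orthogonal subspace, and a sequence in the dual space that dominates the optimal prices of all finite-dimensional projections. The last assumption concerns the solutions of infinitely many auxiliary problems and has to be checked anew for each objective.

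Other approaches are available. Burachik and Majeed [2] used a closedness condition. Luc and Volle [14] gave necessary and sufficient conditions for strong duality in extended monotropic programs with infinite sums, and obtained a zero duality gap with finitely supported prices. An interior point produces a multiplier, but the multiplier may contain a singular functional. Martin, Ryan, and Stern [15] call this the Slater conundrum. Hantoute, Kruger, and López [9] obtain attainment under Slater's condition by changing the Lagrangian, either adding a limit constraint or taking positive parts of constraints. Dechert [3] and Le Van and Saglam [13] give sufficient asymptotic conditions for summable multipliers in growth models.

The obstruction is visible in a small example. Let $S$ consist of the constant sequences, and minimize $x_1$ subject to $|x_j|\le1+1/j$. The origin is uniformly interior. The optimum $(-1,-1,\ldots)$ meets no bound, so the only complementary price is $(1,0,0,\ldots)$, which is not orthogonal to $S$.

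This paper identifies exactly the closed subspaces that are free of this obstruction, for feasible programs with compact intervals and summable costs. They are the *steerable* subspaces of Definition 8. On them, the domination assumption can be replaced by the finiteness of one slope of the optimal value. That condition is also necessary, and a uniformly interior feasible point guarantees it. Every other closed subspace carries a linear program with such a point and no optimal price (Theorem 10). To the author's knowledge, this characterization and its explicit forms in Theorems 14 and 15 are new.

These results concern a dual with the same objective as in [8] but a larger feasible set. The enlargement cannot be avoided: the dual of [8] has no solution even for an elementary inventory problem (Example 16).

Several ingredients are classical. The slope is a form of Gale's bounded steepness [6]. The sufficiency of steerability is akin to the proximinality of weak\*-closed, or nicely placed, subspaces of $\ell^1$; see [10, Chapter IV]. The proof of necessity uses Ekeland's principle [5] on a space of bounds.

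The paper is organized as follows. Section 2 formulates the two problems, Section 3 gives weak duality and complementary slackness, and Section 4 closes the duality gap and introduces the slope. Section 5 recovers [8, Theorem 22], proves the main theorem, and establishes generic attainment. Sections 6, 7, and 8 treat CILPs, networks, and separable convex programs with time-invariant constraints.

## 2. Problem formulation

The space $\mathbb R^{\mathbb N}$ carries the product topology, and $\lambda\cdot y\triangleq\sum_j\lambda_jy_j$. Let $S\subseteq\mathbb R^{\mathbb N}$ be a subspace, let $X_j\triangleq[a_j,b_j]$ be compact intervals with product $X$, and let $c_j$ be convex and continuous on $X_j$. Put $\gamma_j\triangleq\max_{X_j}|c_j|$. The primal problem is

$$(P)\qquad V\triangleq\min\Big\{C(x)\triangleq\sum_jc_j(x_j)\ :\ x\in F\triangleq S\cap X\Big\}.$$

Throughout, $S$ is closed, $F$ is nonempty, and

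**H1.** $\Gamma\triangleq\sum_j\gamma_j<\infty$.

Then $C$ is continuous on the compact set $X$, and the minimum is attained. Define

$$\phi_j(t)\triangleq\min_{\xi\in X_j}\,[c_j(\xi)-t\xi],\qquad u_j\triangleq\max\{|a_j|,|b_j|\}.$$

The dual in [8] maximizes $\sum_j\phi_j(\lambda_j)$ over the sequences $\lambda$ that are orthogonal to $S$ and satisfy

**H2.** $\sum_ju_j|\lambda_j|<\infty$;

**H3.** $\sum_j|\lambda_jy_j|<\infty$ for every $y\in S$.

Hypothesis H3 is more restrictive than it appears.

**Lemma 1.** *If $\lambda$ satisfies H3, there is an $N$ such that every $y\in S$ with $y_1=\cdots=y_N=0$ vanishes on the support of $\lambda$.*

*Proof.* The closed, convex, symmetric sets $\{y\in S:\sum_j|\lambda_jy_j|\le k\}$ cover the complete metrizable space $S$. By Baire's theorem, one of them is a neighborhood of zero, so it contains $\{y\in S:y_1=\cdots=y_N=0\}$ for some $N$. A seminorm that is bounded on a subspace vanishes on it. ∎

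Thus H3 allows prices only on coordinates that are determined by finitely many variables. It is relaxed below by testing prices only against vectors of the relevant size.

**Definition 2.** A sequence $w\ge0$ is a *scale* for $(P)$ if $b_j-a_j\le Kw_j$ for all $j$ and some constant $K$. Problem $(P)$ is *strictly feasible* on this scale, with margin $\delta>0$, if some $x\in F$ satisfies $a_j+\delta w_j\le x_j\le b_j-\delta w_j$ for all $j$.

The sequence $u$ is always a scale. Fixed variables, such as right-hand sides, may be given scale zero and then do not obstruct strict feasibility. Given a scale, put

$$\|y\|_\infty\triangleq\inf\{t\ge0:|y_j|\le tw_j\ \forall j\},\qquad\|\lambda\|_1\triangleq\sum_jw_j|\lambda_j|.$$

Prices of coordinates with $w_j=0$ are disregarded. A vector $y$ with $\|y\|_\infty<\infty$ is *null* if $y_j/w_j\to0$ along the indices with $w_j>0$. Define

$$E\triangleq\{y\in S:\|y\|_\infty<\infty\},\qquad E_0\triangleq\{y\in E:y\text{ is null}\},$$

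$$T\triangleq\{\lambda:\|\lambda\|_1<\infty,\ \lambda\cdot y=0\ \forall y\in E\}.$$

Fix $x^\circ\in F$. The dual problem is

$$(D)\qquad W\triangleq\sup_{\lambda\in T}\phi(\lambda),\qquad\phi(\lambda)\triangleq\sum_j\big(\phi_j(\lambda_j)+\lambda_jx^\circ_j\big).$$

The $j$th term is at most $\gamma_j+Kw_j|\lambda_j|$ in absolute value, and $\phi$ is $K$-Lipschitz for $\|\cdot\|_1$. Since $F-F\subseteq E$, the function $\phi$ on $T$ does not depend on $x^\circ$. If $w=u$, then $x^\circ\in E$ and $\phi(\lambda)=\sum_j\phi_j(\lambda_j)$. Every dual feasible point of [8] is therefore feasible to $(D)$, with the same value.

Most proofs use the following *normalization*. Translate $x^\circ$ to the origin, restrict $S$ to the vectors that vanish where $w_j=0$, delete those coordinates, and divide the others by $w_j$. Then $S$ is still closed, $w\equiv1$, $E=S\cap\ell^\infty$, $E_0=S\cap c_0$, $T\subseteq\ell^1$, and $\phi=\sum_j\phi_j$. If only finitely many coordinates remain, all tails below are empty.

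A closed subspace of $\mathbb R^{\mathbb N}$ is the common kernel of the finitely supported sequences that annihilate it, and these belong to $T$. Hence, after normalization,

$$E=\{y\in\ell^\infty:\lambda\cdot y=0\ \forall\lambda\in T\}.\tag{1}$$

## 3. Weak duality and complementary slackness

A point $x\in X$ and a sequence $\lambda$ are *complementary* if $x_j$ minimizes $c_j(\xi)-\lambda_j\xi$ over $X_j$ for every $j$.

**Proposition 3.** *For $x\in F$ and $\lambda\in T$,*

$$C(x)-\phi(\lambda)=\sum_j\big(c_j(x_j)-\lambda_jx_j-\phi_j(\lambda_j)\big)\ge0,\tag{2}$$

*with equality if and only if $x$ and $\lambda$ are complementary.*

*Proof.* Evaluate $\phi$ with $x^\circ=x$. Each term is nonnegative by the definition of $\phi_j$. ∎

## 4. Absence of a duality gap

For $\|p\|_\infty<\infty$ and $\epsilon\ge0$, define

$$h(p)\triangleq\inf\{C(x):x\in X,\ x-p\in S\},\qquad V(\epsilon)\triangleq\inf_{\|p\|_\infty\le\epsilon}h(p).$$

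**Proposition 4.** *One has*

$$h(p)=\sup_{\lambda\in T}\,[\phi(\lambda)+\lambda\cdot p],\qquad V(\epsilon)=\sup_{\lambda\in T}\,[\phi(\lambda)-\epsilon\|\lambda\|_1].$$

*In particular, $V=W$.*

*Proof.* Normalize, and let $Q$ be either $\{p\}$ or $[-\epsilon,\epsilon]^{\mathbb N}$. The function $C(x)-\lambda\cdot(x-q)$ is convex and continuous in $(x,q)$ on the compact convex set $X\times Q$. It is affine and continuous in $\lambda\in T$. By the minimax theorem [22], the minimum over $X\times Q$ and the supremum over $T$ commute. By (1), the supremum is $C(x)$ if $x-q\in S$ and $+\infty$ otherwise. The minimum is $\phi(\lambda)+\min_{q\in Q}\lambda\cdot q$. ∎

A sequence $\lambda^n\in T$ is *maximizing* if $\phi(\lambda^n)\to V$. The planning horizon method supplies such sequences. Let $S_N$ be the projection of $S$ onto the first $N$ coordinates, and let $V_N$ be the optimal value of the monotropic program on $S_N$ with the first $N$ costs and intervals. Finite-dimensional duality [20] gives $\lambda(N)\in S_N^\perp$ with

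$$\sum_{j\le N}\phi_j(\lambda_j(N))\ge V_N-1/N.$$

Any such vectors, extended by zeros, will be called *horizon prices*. Optimal solutions of the finite-dimensional duals are examples.

**Lemma 5.** *Horizon prices form a maximizing sequence.*

*Proof.* They are finitely supported and annihilate $S$, so they lie in $T$, and

$$\phi(\lambda(N))\ge V_N-1/N-\sum_{j>N}\gamma_j.$$

Under the standing assumptions, $V_N\to V$ by [8, Proposition 18]. ∎

Horizon prices satisfy H2 and H3, so the dual of [8] also has value $V$, whatever the signs of the costs; compare [14]. The remaining question is attainment. Define the *slope*

$$\kappa\triangleq\sup_{\epsilon>0}\frac{V-V(\epsilon)}{\epsilon}\in[0,\infty].$$

**Lemma 6.** *Every maximizing sequence satisfies $\liminf\|\lambda^n\|_1\ge\kappa$. If $\kappa<\infty$, some maximizing sequence satisfies $\|\lambda^n\|_1\to\kappa$. If $(P)$ is strictly feasible with margin $\delta$, then every maximizing sequence is bounded and $\kappa\le2\Gamma/\delta$.*

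*Proof.* The first claim follows from $\phi(\lambda^n)-\epsilon\|\lambda^n\|_1\le V(\epsilon)$.

For the second, use Proposition 4 to choose $\lambda^\epsilon\in T$ with

$$\phi(\lambda^\epsilon)-\epsilon\|\lambda^\epsilon\|_1\ge V(\epsilon)-\epsilon^2\ge V-\kappa\epsilon-\epsilon^2.$$

Since $\phi\le V$, this gives $\|\lambda^\epsilon\|_1\le\kappa+\epsilon$. It also gives $\phi(\lambda^\epsilon)\to V$ as $\epsilon\downarrow0$.

For the third, normalize at the strictly feasible point. Then $[-\delta,\delta]\subseteq X_j$, so

$$\phi_j(t)\le\gamma_j-\delta|t|.\tag{3}$$

Thus $\delta\|\lambda\|_1\le\Gamma-\phi(\lambda)$ on $T$. It remains to note that $V\ge-\Gamma$. ∎

## 5. Strong duality

**Lemma 7.** *If a maximizing sequence converges pointwise to $\lambda$, then $\lambda$ is complementary to every optimal solution of $(P)$. Hence $\lambda$ solves $(D)$ if and only if $\lambda\in T$.*

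*Proof.* Let $x$ be optimal. For the pair $x,\lambda^n$, each term in (2) lies between $0$ and $V-\phi(\lambda^n)$. The term is continuous in $\lambda^n_j$, so it vanishes in the limit. Apply Proposition 3. ∎

Lemmas 5 and 7 recover [8, Theorem 22], without its closedness assumption on the orthogonal subspace. Indeed, suppose that horizon prices are dominated by a sequence satisfying H2 and H3. A pointwise cluster point then satisfies H2 and H3, and it annihilates $S$ by dominated convergence. It therefore solves the dual of [8]. The next definition is what replaces domination.

**Definition 8.** The subspace $S$ is *steerable* on the scale $w$ if every $y\in E$ is the pointwise limit of a $\|\cdot\|_\infty$-bounded sequence in $E_0$.

In planning terms, any bounded deviation can be followed closely for an arbitrarily long time and then brought to rest, with a uniform bound on its size. The definition involves no costs, and the intervals enter only through the scale.

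**Lemma 9.** *After normalization, the following are equivalent:*

1. *$S$ is steerable;*
2. *$T$ contains the limit of each of its bounded, pointwise convergent sequences;*
3. *$T$ is weak\*-closed in $\ell^1=c_0^*$.*

*Proof.* On bounded subsets of $\ell^1$, the weak\* topology is the metrizable topology of pointwise convergence.

Assume 1. A limit as in 2 belongs to $\ell^1$ and annihilates $E_0$. It then annihilates $E$ by Definition 8 and dominated convergence. This proves 2.

The Krein–Šmulian theorem states that a subspace of a dual Banach space is weak\*-closed if its unit ball is [16, Section 2.7]. Hence 2 implies 3.

Assume 3. By (1), $E_0$ is the annihilator of $T$ in $c_0$, so $T=E_0^\perp$. Let $B_0$ be the unit ball of $E_0$, and let $y\in E$ have norm at most one. For every $\lambda\in\ell^1$, the Hahn–Banach theorem gives

$$\sup_{y'\in B_0}\lambda\cdot y'=\operatorname{dist}(\lambda,T)\ge\lambda\cdot y.$$

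No finitely supported $\lambda$ therefore separates $y$ from $B_0$. So $y$ lies in the pointwise closure of $B_0$, which proves 1. ∎

**Theorem 10 (Strong duality).** *Fix a closed subspace $S$ and a sequence $w\ge0$. Call a program admissible if it has subspace $S$ and scale $w$, is feasible, and satisfies H1. The following are equivalent.*

*(a) $S$ is steerable on the scale $w$.*

*(b) For every admissible program, $(D)$ has an optimal solution if and only if $\kappa<\infty$.*

*(c) For every strictly feasible admissible program, every maximizing sequence has a subsequence that converges in $\|\cdot\|_1$ to an optimal solution of $(D)$.*

*(d) $(D)$ has an optimal solution for every linear program*

$$\min\{g\cdot x:x\in S,\ |x_j|\le r_jw_j\ \forall j\}$$

*with $\|g\|_1<\infty$, $r_j\ge1$, and $r_j\to1$.*

*If these conditions hold and $\kappa<\infty$, then every pointwise cluster point of a bounded maximizing sequence solves $(D)$, and $\kappa$ is the least norm of a solution.*

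*Proof.* Normalize. Assume (a). By Lemmas 7 and 9, every pointwise cluster point of a bounded maximizing sequence solves $(D)$. If $\kappa<\infty$, Lemma 6 and Fatou's lemma give a solution of norm at most $\kappa$. Conversely, a solution forms a constant maximizing sequence, so its norm is at least $\kappa$. This proves (b) and the final assertion.

Still assuming (a), let the program be strictly feasible and normalize at the strictly feasible point. A maximizing sequence is bounded by Lemma 6, so a subsequence converges pointwise to a solution $\lambda$. Along it, (3) yields

$$\delta\limsup_n\sum_{j>N}|\lambda_j^n|\le\sum_{j\le N}\phi_j(\lambda_j)-V+\sum_{j>N}\gamma_j.$$

The right side tends to $\phi(\lambda)-V=0$ as $N\to\infty$. The convergence therefore holds in norm, which proves (c).

The programs in (d) are strictly feasible, so each of (b) and (c) implies (d). It remains to show that (d) fails when (a) does.

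*Step 1: choice of bounds.* By Lemma 9, a bounded sequence $t^n\in T$ converges pointwise to some $g\in\ell^1\setminus T$. Since $T$ is norm closed, $d\triangleq\operatorname{dist}(g,T)>0$. The set

$$R\triangleq\{r:r_j\ge1\ \forall j,\ r_j\to1\}$$

is complete in the supremum metric. Define

$$\Psi(r)\triangleq\inf_{\beta\in g+T}\sum_jr_j|\beta_j|,\qquad r\in R.$$

This function is upper semicontinuous, being an infimum of continuous functions. It is also bounded above. Indeed, $g-t^n$ is bounded and tends to zero pointwise, while $r_j\to1$, so

$$\Psi(r)\le\limsup_n\sum_jr_j|g_j-t^n_j|=\limsup_n\|g-t^n\|_1.$$

Ekeland's principle [5], applied to $-\Psi$, provides $r\in R$ such that

$$\Psi(r')\le\Psi(r)+\tfrac d2\|r'-r\|_\infty\qquad\text{for all }r'\in R.\tag{4}$$

*Step 2: mass escapes to infinity.* Obtain $r'$ by adding $1/n$ to the first $n$ entries of $r$. Choose $\beta^n\in g+T$ that attains $\Psi(r')$ to within $n^{-2}$. By (4),

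$$\sum_jr_j|\beta_j^n|+\frac1n\sum_{j\le n}|\beta^n_j|\le\Psi(r)+\frac d{2n}+\frac1{n^2}.$$

The first sum is at least $\Psi(r)$, and $\|\beta^n\|_1\ge d$. Consequently,

$$\sum_jr_j|\beta^n_j|\to\Psi(r),\qquad\sum_{j>n}|\beta_j^n|\ge\frac d2-\frac1n.$$

Pass to a subsequence along which $\beta^n\to\beta\in\ell^1$ pointwise. For each $N$,

$$m_N\triangleq\lim_n\sum_{j>N}r_j|\beta^n_j|=\Psi(r)-\sum_{j\le N}r_j|\beta_j|\ge\frac d2.$$

Hence $m_N$ decreases to $m\triangleq\Psi(r)-\sum_jr_j|\beta_j|>0$.

*Step 3: an objective that depends only on tails.* Put $z\triangleq g-\beta$. For $y\in E$, one has $g\cdot y=\beta^n\cdot y$, so $z\cdot y=(\beta^n-\beta)\cdot y$. Splitting this series at $N$ and letting $n\to\infty$ gives

$$z\cdot y\le\Big(m_N+\sum_{j>N}|\beta_j|\Big)\sup_{j>N}|y_j|.$$

Letting $N\to\infty$,

$$z\cdot y\le m\limsup_j|y_j|\qquad\text{for all }y\in E.\tag{5}$$

Now minimize $-g\cdot x$ over $x\in S$ with $|x_j|\le r_j$. The dual objective of this program is $-\sum_jr_j|g_j+\lambda_j|$. By Proposition 4, an optimal solution $x^*$ satisfies $g\cdot x^*=\Psi(r)$. Therefore

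$$z\cdot x^*\ge\Psi(r)-\sum_jr_j|\beta_j|=m>0.\tag{6}$$

*Step 4: the counterexample.* Minimize $-z\cdot x$ over $x\in S$ with $|x_j|\le r_j+1/j$. This program has the form in (d). Every feasible point has $\limsup_j|x_j|\le1$, so $x^*$ is optimal by (5) and (6). Each $x_j^*$ is interior to its interval, so the only sequence complementary to $x^*$ is $-z$. But $x^*\in E$ and $z\cdot x^*>0$, so $-z\notin T$. By Propositions 3 and 4, $(D)$ has no optimal solution. ∎

Two consequences deserve mention. Under (c), a subsequence of any sequence of horizon prices satisfies $\sum_k\|\lambda(N_k)-\lambda\|_1<\infty$. It is then dominated by the summable sequence $|\lambda|+\sum_k|\lambda(N_k)-\lambda|$, so domination by a summable sequence becomes a conclusion. Also, the failure in Step 4 is not caused by the choice of $T$. The only complementary sequence is not orthogonal to the optimal solution itself.

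Such failures are nevertheless exceptional in the sense of category. Let $(P_p)$ be obtained from $(P)$ by translating the $j$th interval and cost function by $-p_j$.

**Theorem 11 (Generic strong duality).** *Let $S$ be any closed subspace, and let $(P)$ be strictly feasible with margin $\delta$. Let $U$ be the set of null vectors $p$ with $\|p\|_\infty<\delta$. For every $p$ in a dense $G_\delta$ subset of $U$, the dual of $(P_p)$ has a unique optimal solution. Every maximizing sequence, including every sequence of horizon prices, converges to it in $\|\cdot\|_1$.*

*Proof.* Normalize at the strictly feasible point. For $p\in U$, problem $(P_p)$ is feasible, with value $h(p)$ and dual objective $\phi(\lambda)+\lambda\cdot p$. The function $h$ is convex and bounded on the open ball $U\subset c_0$, hence continuous. A continuous convex function on an open convex subset of a Banach space with separable dual is Fréchet differentiable on a dense $G_\delta$ set [18, Chapter 2].

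Let $h$ have derivative $\bar\lambda\in\ell^1$ at $p$. The rest is Šmulian's classical argument. Suppose that $\phi(\lambda^n)+\lambda^n\cdot p=h(p)-\eta_n$ with $\eta_n\to0$. Proposition 4 gives

$$(\lambda^n-\bar\lambda)\cdot q\le h(p+q)-h(p)-\bar\lambda\cdot q+\eta_n.$$

Taking the supremum over $q\in c_0$ with $\|q\|_\infty\le t$ yields $t\|\lambda^n-\bar\lambda\|_1\le o(t)+\eta_n$, where $o(t)$ does not depend on $n$. Let $n\to\infty$ and then $t\downarrow0$. Thus $\lambda^n\to\bar\lambda$ in norm, so $\bar\lambda$ belongs to $T$ and is optimal. Applying this to constant sequences gives uniqueness. ∎

## 6. Countably infinite linear programs

Consider constraints $Mx=f$ and $x\in X$, where each row of $M$ has finitely many nonzero entries. As in [8], introduce variables $x'$ fixed at $f$, and take the closed subspace $S=\{(x,x'):Mx=x'\}$. Choose a positive scale for $x$ and scale zero for $x'$. Then $E$ is identified with the solutions of $My=0$ that are bounded on this scale. In particular, steerability does not depend on $f$.

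Suppose also that each column has finitely many nonzero entries. Then every $\lambda\in T$ equals $M^{\mathsf T}\theta$ for some sequence $\theta$ of row prices. To see this, note that $My\mapsto\lambda\cdot y$, for finitely supported $y$, is a well-defined linear functional on a space of finitely supported sequences. Extend it linearly and let $\theta$ list its values on the unit vectors. The series $\theta\cdot f$ need not converge, and the dual objective is evaluated through $\phi$.

By contrast, H3 forces the prices of $x$ to have finite support, because $x$ ranges over all of $\mathbb R^{\mathbb N}$ in $S$. When the columns are finite, Lemma 1 shows that only finitely many nonzero rows can be priced as well. For these CILPs, [8, Theorem 22] thus applies only when a finitely supported optimal price exists.

The next result shows that no analogue of the test $\kappa<\infty$ covers all subspaces. Coding by trees is a standard device; compare Kaufman's non-Borel sets of norm-attaining functionals [11].

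**Proposition 12.** *There is a family of strictly feasible CILPs on the unit scale, with fixed equations and a fixed objective, indexed by bounds $\rho\in[1,2]^{\mathbb N}$, such that the set of $\rho$ for which $(D)$ is solvable is not Borel in the product topology.*

*Proof.* Let $s$ range over the finite strings of positive integers, and let $sn$ denote $s$ followed by $n$. Use variables $\xi_s$ for all $s$, and $\eta_s$ for $s\ne\emptyset$. Minimize $-\xi_\emptyset$ subject to

$$2\xi_s=\eta_{sn}+\xi_{sn},\qquad|\xi_s|\le2,\qquad|\eta_{sn}|\le\rho_{sn}\qquad\text{for all }s,n.$$

The origin is strictly feasible. Given a tree $\tau$ of strings, put $\rho_{sn}=1$ if $sn\in\tau$ and $\rho_{sn}=1+1/n$ otherwise. The map $\tau\mapsto\rho$ is continuous.

For a feasible point, letting $n\to\infty$ gives $2\xi_s\le1+\sup_{s'}\xi_{s'}$, so $\sup_s\xi_s\le1$. The vector of ones is therefore optimal. A complementary price equals $-1$ on $\xi_\emptyset$ and zero on the other $\xi_s$. On $\eta_s$ it takes a value $\mu_s\ge0$, which is zero unless $s\in\tau$. Such a price lies in $T$ exactly when $\mu$ is summable and

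$$\xi_\emptyset=\sum_{s,n}\mu_{sn}(2\xi_s-\xi_{sn})\qquad\text{for all bounded }\xi.$$

Testing on unit vectors gives $2\sum_n\mu_n=1$, and $2\sum_n\mu_{sn}=\mu_s$ for $s\neq\emptyset$. These equations force an infinite branch in $\tau$. Conversely, given an infinite branch, put $\mu_s=2^{-k}$ on its string of length $k$ and zero elsewhere. The series then telescopes to $\xi_\emptyset$.

So $(D)$ is solvable exactly when $\tau$ has an infinite branch. The set of such trees is not Borel [12, Section 27.A]. ∎

## 7. Convex minimum cost flow problems on infinite networks

Consider an infinite directed network with finite degrees whose underlying graph is connected. The variables are the arc flows, and the net outflow at each node is prescribed. Treat the supplies as in Section 6, and fix a scale $w_e>0$ on the arcs. Then $E$ is the space of circulations that are bounded on this scale.

For node prices $\pi$, put $(\nabla\pi)_e\triangleq\pi_i-\pi_j$ on the arc $e=(i,j)$. The gradients of finitely supported $\pi$ have annihilator $E$. By the Hahn–Banach theorem, $T$ is their norm closure.

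For a node set $A$, let $\partial A$ be the set of arcs with exactly one end in $A$, and let $w(\partial A)$ be their total weight. Call $A$ *enclosable* if it is a pointwise limit of finite sets $B_n$ with $\sup_nw(\partial B_n)<\infty$. In that case $w(\partial A)<\infty$ by Fatou's lemma, and $\nabla1_A\cdot y$ is the net flow of $y$ out of $A$.

**Lemma 13.** *The network is steerable if and only if $\nabla1_A\cdot y=0$ for every enclosable $A$ and every $y\in E$.*

*Proof.* Necessity follows from Lemma 9, applied to $\nabla1_{B_n}\in T$.

For sufficiency, let a bounded sequence in $T$ converge pointwise to $\lambda$. By norm approximation, its terms may be taken to be $\nabla\pi^n$, where $\pi^n$ is constant outside a finite set and vanishes at a fixed node. By connectivity, $\pi^n$ converges pointwise to some $\pi$ with $\nabla\pi=\lambda$.

The sets $A_t^n\triangleq\{\pi^n>t\}$ are finite or cofinite. They converge to $A_t\triangleq\{\pi>t\}$ for all but countably many $t$. Moreover,

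$$\int_{\mathbb R}w(\partial A_t^n)\,dt=\|\nabla\pi^n\|_1.$$

By Fatou's lemma, $\liminf_nw(\partial A_t^n)<\infty$ for almost every $t$. Passing to a subsequence that depends on $t$ shows that, for almost every $t$, either $A_t$ or its complement is enclosable. For $y\in E$, Fubini's theorem now gives

$$\lambda\cdot y=\int_{\mathbb R}\nabla1_{A_t}\cdot y\,dt=0.$$

Thus $\lambda\in T$, and Lemma 9 applies. ∎

A *ray* is a one-way infinite simple path, with arc directions ignored. Call $A$ a *narrow exit* if $A$ and its complement are infinite, $\partial A$ is finite, and the number of arc-disjoint rays within $A$ is bounded. In the terminology of [4, Chapter 8], a narrow exit exists exactly when the graph has at least two ends, one of which is isolated and has finite edge-degree. The role of flow through ends in max-flow min-cut duality is discussed in [1].

**Theorem 14.** *On the scale $w\equiv1$, the network is steerable if and only if it has no narrow exit. Hence the absence of narrow exits is necessary and sufficient for $(D)$ to be solvable in every strictly feasible convex flow problem that satisfies H1 and has uniformly bounded interval lengths.*

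*Proof.* Suppose that $A$ is enclosable and $\nabla1_A\cdot y\ne0$ for some $y\in E$. Then $A$ is neither finite nor cofinite, and $\partial A$ is finite. Given $k$ arc-disjoint rays in $A$, the set $B_n$ contains their initial nodes for large $n$. Each ray leaves $B_n$, so $k\le\sup_n\#\partial B_n$. Thus $A$ is a narrow exit. By Lemma 13, a network with no narrow exit is steerable.

Conversely, let $A$ be a narrow exit containing at most $k$ arc-disjoint rays. We claim that every finite nonempty $B\subset A$ lies in a finite $B'\subset A$ that is joined to $A\setminus B'$ by at most $k$ arcs.

Suppose not. Let $B^{(n)}$ be the ball of radius $n$ around $B$ in the graph induced by $A$. Contract each of $B$ and $A\setminus B^{(n)}$ to a node. Menger's theorem for finite graphs gives $k+1$ arc-disjoint paths in $A$ from $B$ to $A\setminus B^{(n)}$, each of length greater than $n$. Since degrees are finite, a diagonal argument produces $k+1$ arc-disjoint rays in $A$. This contradiction proves the claim.

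The sets $B'$ satisfy $\#\partial B'\le k+\#\partial A$. Letting $B$ exhaust $A$ shows that $A$ is enclosable.

Since $\partial A$ is finite and the graph is connected, $A$ and its complement each induce finitely many components. Each therefore contains a ray. Send one unit of flow inward along the ray in the complement, along a finite path to the start of the ray in $A$, and outward along that ray. Use negative flow on arcs traversed backward. The result is a bounded circulation with net flow one into $A$, so the network is not steerable by Lemma 13.

The last assertion follows from Theorem 10. ∎

Every one-ended network is steerable on the unit scale. This includes the lattices $\mathbb Z^d$ for $d\ge2$. Locally finite trees of minimum degree at least three are also steerable, whereas the two-way infinite path and ladder are not.

## 8. Separable convex programs with linear constraints

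Consider separable convex costs, variables $x_t\in\mathbb R^q$ whose components lie in intervals of uniformly bounded length, and constraints

$$\sum_{k=0}^mM_kx_{t+k}=f_t,\qquad t=0,1,2,\ldots.\tag{7}$$

The costs, intervals, and right-hand sides may vary with $t$. Use the unit scale for $x$, and put $P(\zeta)\triangleq\sum_kM_k\zeta^k$. The reduction below is standard in the behavioral theory of linear systems [19].

**Theorem 15.** *System (7) is steerable if and only if $P(\zeta)$ has the same rank at all complex $\zeta$ with $|\zeta|=1$. In that case it remains steerable after finitely many equations, each in finitely many variables, are added.*

*Proof.* Let $\sigma$ be the shift $(\sigma y)_t=y_{t+1}$, so that $E$ consists of the bounded solutions of $P(\sigma)y=0$. Write the Smith form $P=Q_1\Delta Q_2$. Here $Q_1,Q_2$ are real polynomial matrices with polynomial inverses, and $\Delta$ is diagonal with nonzero entries $p_1,\ldots,p_r$.

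The operator $Q_2(\sigma)$ maps $\ker P(\sigma)$ bijectively onto $\ker\Delta(\sigma)$. It and its inverse preserve uniform boundedness, null sequences, and pointwise convergence. So it suffices to examine $\ker\Delta(\sigma)$. This space is the product of the kernels $\ker p_i(\sigma)$ and $q-r$ copies of the space of all sequences. A finite product is steerable exactly when each factor is, and the full sequence space is steerable by truncation.

Each $\ker p_i(\sigma)$ is finite-dimensional, so its subspace of null sequences is pointwise closed. It is therefore steerable exactly when all its bounded elements are null. By the general solution of a linear recurrence, this holds exactly when $p_i$ has no root on the unit circle. Finally, the rank of $P(\zeta)$ is the number of $i$ with $p_i(\zeta)\ne0$, which equals $r$ for all but finitely many $\zeta$. This proves the first claim.

Adding finitely many equations replaces $T$ by its sum with a finite-dimensional space. That sum is weak\*-closed when $T$ is, so Lemma 9 gives the second claim. ∎

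By Theorem 10, this rank test guarantees an optimal summable price for every strictly feasible program of the form (7) that satisfies H1.

**Example 16.** Let $0<\alpha<1$, and let the demands satisfy $1/4\le d_t\le3/4$. Consider the inventory problem

$$\min\sum_{t\ge0}\alpha^t(s_t+v_t),\qquad s_{t+1}=s_t+v_t-d_t,\qquad s_0=\tfrac12,\qquad0\le s_t,v_t\le1.$$

Here $P(\zeta)=(\zeta-1,\,-1)$ has rank one everywhere. The plan $s_t=1/2$, $v_t=d_t$ is strictly feasible. By Theorems 10 and 15, $(D)$ has an optimal solution, and every sequence of horizon prices has a norm convergent subsequence.

Every feasible plan has $v_t>0$ for infinitely many $t$. In each such period, complementarity forces the price of $v_t$ to be at least $\alpha^t$. No complementary price has finite support, so none satisfies H3. The dual of [8] has value $V$ by Lemma 5, so any solution of it would be complementary to an optimal plan. That dual therefore has no solution, and the hypotheses of [8, Theorem 22] fail for this problem.
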